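\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\un}{\mathbf{1}}

\title{A Potential Function for\\ Mirror Descent Modified Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror Descent Modified Policy Iteration models reinforcement learning algorithms that alternate a proximal policy update with $m$ Bellman backups. The main theorem of Geist, Scherrer and Pietquin (2019) bounds its regret, state by state, when both steps are inexact. We give a short and self-contained proof of this theorem, with the same constants, for both types of the scheme, for every $m$ and for both forms of the initial term. The proof follows a single potential function, which a Bellman backup can only decrease. Hence $m$ drops out at the start, and there is no system of coupled recursions to solve. The same potential gives the bound for a fixed regularizer and, in the exact case, a rate for the last policy.
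\end{abstract}

\section{Introduction}

A common way to stabilize reinforcement learning is to keep each policy close to its predecessor. \citet{geist2019} abstracted this practice into Mirror Descent Modified Policy Iteration (MD-MPI), which adds a Bregman divergence to the greedy step of modified policy iteration \citep{puterman1978}. Their main result (Thm.~4 there, Thm.~\ref{th:main} here) is a component-wise bound on the regret in terms of the errors made in the greedy and evaluation steps. Their $\ell_p$-bounds and convergence rate for MD-MPI are deduced from it.

The original proof extends the analysis of Approximate Modified Policy Iteration (AMPI) by \citet{scherrer2015}. It derives three coupled recursions, for a residual, a distance and a shift, and does so for each of the two types of MD-MPI. It then refers to the AMPI analysis for solving them. That step substitutes the recursions into one another and reindexes triple sums of kernels whose exponents depend on the number $m$ of backups. Only when the pieces are added does $m$ cancel.

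We replace this computation by a monotonicity property. We attach a potential to any pair made of an evaluation operator and a value function, and observe that applying the operator to the value function cannot increase it. In each iteration, all backups but the first can therefore be discarded. What is left is one recursion, common to both types, whose additive terms are already those of the theorem.

Sec.~\ref{sec:background} fixes the setting, Sec.~\ref{sec:potential} introduces the potential and compares it with earlier ideas, and Sec.~\ref{sec:propagation} applies it to MD-MPI. The appendix contains complete proofs, which use only textbook facts about Bellman operators.

\section{Background}
\label{sec:background}

Inequalities, absolute values and maxima of vectors are taken component by component. The constant vector equal to one is $\un$.

\subsection{Markov decision processes}

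Consider a Markov decision process with finite state and action spaces $\s$ and $\A$, kernel $P$, reward $r$ and discount $\gamma\in(0,1)$. A (stochastic) policy $\pi$ has a transition matrix $P_\pi$, an expected reward $r_\pi$ and a Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$, whose fixed point is $v_\pi$. We fix an optimal policy $\pi_*$ and set $v_*=v_{\pi_*}$ and $\Gamma_*=\gamma P_{\pi_*}$. For every $v\in\R^\s$,
\begin{equation}
\label{eq:star}
v_*-T_{\pi_*}v=\Gamma_*(v_*-v).
\end{equation}
By an \emph{evaluation operator} we mean a map $Tv=T_\pi v-c$, for some policy $\pi$ and some $c\in\R^\s$. It is a contraction, and $T^\infty v=\lim_j T^jv$ is its fixed point $v_\pi-(I-\gamma P_\pi)^{-1}c$.

Component-wise bounds are customarily written with the following notation.

\begin{definition}[$\Gamma$-notation, \citealp{scherrer2015}]
\label{def:gamma}
Let $\mathbb{P}_j$ be the convex hull of the products $(\gamma P_{\sigma_1})\cdots(\gamma P_{\sigma_j})$ over all policies $\sigma_1,\dots,\sigma_j$, with $\mathbb{P}_0=\{I\}$. A formula containing symbols $\Gamma^j$ asserts that each occurrence can be replaced by an element of $\mathbb{P}_j$ so that the formula holds.
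\end{definition}

\subsection{Mirror Descent Modified Policy Iteration}

Let $\Omega$ be a convex function on the distributions over $\A$, applied to policies state by state, and let
\[
D(\pi\|\pi')=\Omega(\pi)-\Omega(\pi')-\langle\nabla\Omega(\pi'),\pi-\pi'\rangle\in\R^\s
\]
be its Bregman divergence, so that $D\geq0$ and $D(\pi'\|\pi')=0$. The scheme presupposes that $\nabla\Omega$ exists at the policies it visits. \citet{geist2019} take $\Omega$ strongly convex, which we will not need.

\begin{definition}[MD-MPI with errors, \citealp{geist2019}]
\label{def:mdmpi}
Fix $1\leq m\leq\infty$, a policy $\pi_0$ and $v_0\in\R^\s$. For $k\geq0$, let $J_k(\pi)=D(\pi\|\pi_k)-T_\pi v_k$. The iterates satisfy
\begin{align}
&\langle\nabla J_k(\pi_{k+1}),\pi-\pi_{k+1}\rangle+\epsilon'_{k+1}\geq0\quad\text{for all policies }\pi,\label{eq:greedy}\\
&v_{k+1}=(T_{k+1})^m v_k+\epsilon_{k+1},\label{eq:eval}
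\end{align}
with errors $\epsilon'_{k+1},\epsilon_{k+1}\in\R^\s$. Here $T_{k+1}v=T_{\pi_{k+1}}v-c_{k+1}$, where $c_{k+1}=D(\pi_{k+1}\|\pi_k)$ for type~1 and $c_{k+1}=0$ for type~2.
\end{definition}

Choosing $\pi=\pi_{k+1}$ in Eq.~\eqref{eq:greedy} shows that $\epsilon'_{k+1}\geq0$. We will use only $0\leq c_{k+1}\leq D(\pi_{k+1}\|\pi_k)$, so the two types are handled together.

\section{A Potential for Partial Evaluation}
\label{sec:potential}

Nothing in this section refers to the regularizer or to the iterates of an algorithm.

\subsection{The reward-free Bellman operator}

Instead of keeping track of products of kernels, we bound them all by the Bellman optimality operator for the zero reward. For $f\in\R^\s$, of any sign, and $n\geq0$, let
\[
[Mf](s)=\gamma\max_{a\in\A}\sum_{s'}P(s'|s,a)f(s')
\qquad\text{and}\qquad
S_nf=\sum_{j=n}^\infty M^jf.
\]
The operator $M$ is monotone, subadditive and $\gamma$-Lipschitz in supremum norm, and it multiplies constant vectors by $\gamma$. Therefore $S_n$ is well defined, monotone, subadditive and continuous, and it multiplies constant vectors by $\frac{\gamma^n}{1-\gamma}$.

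For every policy $\pi$ we have $\gamma P_\pi f\leq Mf$, with equality when $\pi$ picks maximizing actions. Applying this $j$ times gives
\begin{equation}
\label{eq:max}
M^jf=\max_{G\in\mathbb{P}_j}Gf,\quad\text{and a single $G$ attains the maximum in all states.}
\end{equation}
Thus an upper bound by a sum of terms $M^jf$ is \emph{equivalent} to the same bound written with $\Gamma^jf$. We will compute with the two relations
\begin{equation}
\label{eq:tail}
S_nMf=S_{n+1}f
\qquad\text{and}\qquad
\Gamma_*^nf+S_{n+1}f\leq S_nf,
\end{equation}
the second of which restates $\Gamma_*^nf\leq M^nf$.

\subsection{The potential}

The gap $v_*-v$ can underestimate the loss of the policy being evaluated, because further backups may lower $v$. With $b=v-Tv$, the successive decrements are at most $b,Mb,M^2b,\dots$ The potential charges all of them in advance.

\begin{definition}[Potential]
\label{def:potential}
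For an evaluation operator $T$, a function $v\in\R^\s$ and $n\geq0$, let
\[
\Phi_n(T,v)=\Gamma_*^n(v_*-v)+S_n(v-Tv).
\]
\end{definition}

The index $n$ will count the iterations that remain before the loss is measured. The next result gives the price of each elementary operation on the pair $(T,v)$.

\begin{prop}
\label{prop:rules}
For all evaluation operators $T,T'$, all $v,e\in\R^\s$ and all $n\geq0$, the following hold.
\begin{enumerate}[(i)]
\item Evaluation: $\Phi_n(T,T^jv)\leq\Phi_n(T,v)$ for $0\leq j\leq\infty$.
\item Progress: $\Phi_n(T,Tv)\leq\Phi_{n+1}(T,v)+\Gamma_*^n(T_{\pi_*}v-Tv)$.
\item Switch: $\Phi_n(T',v)\leq\Phi_n(T,v)+S_n(Tv-T'v)$.
\item Perturbation: $\Phi_n(T,v+e)\leq\Phi_n(T,v)+2S_n|e|$.
\end{enumerate}
\end{prop}

Rule (i) is the reason why $m$ is absent from the regret bound, and rule (iv) accounts for its factors~$2$.

\subsection{Related Works}

Correcting a value estimate by its extrapolated residual goes back to \citet{macqueen1966}. For $n=0$, rule (i) is a state-dependent form of the classical fact that his bounds improve under iteration.

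The decomposition into residual, distance and shift is due to \citet{thiery2010}, and was made component-wise by \citet{scherrer2015}. The resulting computation can also be followed in \citet[Sec.~4]{lesner2013}, for a non-stationary extension. At its end, the initial conditions are collected in a term of the form $\Gamma^k(v_*-v_0)+\sum_{j\geq k}\Gamma^j(v_0-T_1v_0)$, which has the shape of our potential. Our contribution is to regard this expression as a function of an arbitrary pair $(T,v)$ and to run the induction on it, through Prop.~\ref{prop:rules}.

Closest in spirit are two recent analyses of policy mirror descent with temporal-difference evaluation. For exact MD-MPI of type~2, \citet{liu2025} subtract from $v_0$ a constant proportional to its largest residual, which makes the values monotone and leaves the policies unchanged. For exact one-step updates in a regularized problem, \citet{chen2026} include a similar correction in a scalar potential. These corrections are supremum norms, so they do not record in which states the errors occur, as Thm.~\ref{th:main} requires. \citet{vieillard2020} obtain a better dependence on the errors, for the Kullback-Leibler divergence with $m=1$, regularized evaluation and an exact greedy step. We know of no earlier proof of the full theorem other than the original one.

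\section{Propagation of Errors}
\label{sec:propagation}

We now return to the iterates of Def.~\ref{def:mdmpi}. The loss is $l_k=v_*-v_{\pi_k}$ and the regret is $L_K=\sum_{k=1}^Kl_k$. The initialization enters through
\[
d_0=v_*-v_0,\qquad b_0=v_0-T_1v_0,\qquad R=\big\|\sup_\pi D(\pi\|\pi_0)\big\|_\infty.
\]
Throughout, $w$ stands for either $d_0$ or $b_0$.

\subsection{Analysis}

As in the original proof, the greedy step is used through the three-point inequality of proximal methods \citep{chen1993}, in its inexact form \citep[Lemma~1]{geist2019}. We reprove it in the appendix.

\begin{lemma}
\label{lemma:greedy}
For every $k\geq0$ and every policy $\pi$,
\[
T_\pi v_k-T_{k+1}v_k\leq\epsilon'_{k+1}+D(\pi\|\pi_k)-D(\pi\|\pi_{k+1}).
\]
\end{lemma}

Let $\delta_k=D(\pi_*\|\pi_k)-D(\pi_*\|\pi_{k+1})$. Taking $\pi=\pi_*$, and then $\pi=\pi_k$ together with $c_k\geq0$, we get
\begin{equation}
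\label{eq:two}
T_{\pi_*}v_k-T_{k+1}v_k\leq\epsilon'_{k+1}+\delta_k\quad(k\geq0),
\qquad
T_kv_k-T_{k+1}v_k\leq\epsilon'_{k+1}\quad(k\geq1).
\end{equation}
These are the two differences that appear in rules (ii) and (iii). We read the potential just after the first backup of each iteration:
\[
\phi_{k,n}=\Phi_n(T_k,T_kv_{k-1}).
\]
Between two readings, the algorithm completes its evaluation, incurs an error, switches operator and performs one backup. Using each rule once gives Eq.~\eqref{eq:step} below.

\begin{lemma}
\label{lemma:step}
For all $k\geq1$ and $n\geq0$, we have $l_k\leq\phi_{k,0}$ and
\begin{align}
\phi_{k+1,n}&\leq\phi_{k,n+1}+2S_{n+1}|\epsilon_k|+S_n\epsilon'_{k+1}+\Gamma_*^n\delta_k,\label{eq:step}\\
\phi_{1,n}&\leq\tfrac{\gamma^{n+1}}{1-\gamma}R\un+2S_{n+1}|w|+S_n\epsilon'_1+\Gamma_*^n\delta_0.\label{eq:start}
\end{align}
\end{lemma}

When these inequalities are added up, the $\delta_k$ telescope and the theorem follows.

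\begin{theorem}[{\citealp[Thm.~4]{geist2019}}]
\label{th:main}
For MD-MPI of either type, any $1\leq m\leq\infty$ and any $K\geq1$,
\[
L_K\leq2\sum_{k=2}^K\sum_{i=1}^{k-1}\sum_{j=i}^\infty\Gamma^j|\epsilon_{k-i}|
+\sum_{k=1}^K\sum_{i=0}^{k-1}\sum_{j=i}^\infty\Gamma^j|\epsilon'_{k-i}|
+\sum_{k=1}^Kh(k)+\frac{1-\gamma^K}{(1-\gamma)^2}R\un,
\]
where one may take either $h(k)=2\sum_{j=k}^\infty\Gamma^j|d_0|$ or $h(k)=2\sum_{j=k}^\infty\Gamma^j|b_0|$.
\end{theorem}

Since $m$ is used only through rule (i), the proof is unchanged if $m$ varies from one iteration to the next.

\subsection{Further consequences}

The two results below are not needed for Thm.~\ref{th:main}. The first is the other propagation bound of \citet[Thm.~3]{geist2019}, for a fixed regularizer. With $\Omega=0$ it is the component-wise AMPI bound, which is thus a consequence of our argument instead of an ingredient.

\begin{cor}
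\label{cor:fixed}
Let $T_{\pi,\Omega}v=T_\pi v-\Omega(\pi)$, with fixed point $v_{\pi,\Omega}$, and let $v_{*,\Omega}$ be this fixed point for an optimal policy $\pi_{*,\Omega}$ of the regularized problem. Suppose that Eq.~\eqref{eq:eval} holds with $T_k=T_{\pi_k,\Omega}$, and that $T_{\pi,\Omega}v_k\leq T_{k+1}v_k+\epsilon'_{k+1}$ for all $\pi$ and $k\geq0$. Then, for $w=v_{*,\Omega}-v_0$ or $w=v_0-T_1v_0$, and for $k\geq1$,
\[
v_{*,\Omega}-v_{\pi_k,\Omega}\leq2\sum_{i=1}^{k-1}S_i|\epsilon_{k-i}|+\sum_{i=0}^{k-1}S_i|\epsilon'_{k-i}|+2S_k|w|.
\]
\end{cor}

The second concerns exact MD-MPI. Its losses need not decrease, but their upper bounds $\phi_{k,0}$ never increase. The bound on the average regret of \citet[Cor.~3]{geist2019} therefore holds for the last policy as well.

\begin{cor}
\label{cor:last}
If all the errors vanish, MD-MPI of either type satisfies
\[
\|v_*-v_{\pi_K}\|_\infty\leq\frac{1-\gamma^K}{(1-\gamma)^2}\,\frac{2\gamma\|v_*-v_0\|_\infty+R}{K}.
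\]
\end{cor}

The order $1/K$ for the last policy is not new. It was obtained by \citet[Thm.~3.6 and Rem.~3.4]{liu2025} for type~2, and by \citet[Thm.~1]{vieillard2020} in the special case of type~1 mentioned above.

\section{Conclusion}

The regret bound of MD-MPI follows from four elementary properties of one potential, combined with the three-point inequality. The same properties cover AMPI and its regularized version. Because they describe single operations and not whole iterations, they may also be useful for schemes that order these operations differently. We have not tried to improve the dependence on the errors. In particular, rule (iv) takes absolute values, so it cannot capture the cancellation of errors shown by \citet{vieillard2020} for $m=1$.

\appendix

\section{Proofs of section~\ref{sec:potential}}

The four rules come from the affinity of $T$ and from Eq.~\eqref{eq:tail}.

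\begin{proof}[Proof of Proposition~\ref{prop:rules}]
Let $\gamma P_\pi$ be the linear part of $T$, and let $b=v-Tv$. Since $Tv-T^2v=\gamma P_\pi b\leq Mb$,
\[
\Phi_n(T,Tv)\leq\Gamma_*^n(v_*-Tv)+S_{n+1}b.
\]
\begin{enumerate}[(i)]
\item Insert $v_*-Tv=(v_*-v)+b$ and use $\Gamma_*^nb+S_{n+1}b\leq S_nb$. This is the case $j=1$. Finite $j$ follows by iteration, and $j=\infty$ by continuity.
\item Insert instead $v_*-Tv=\Gamma_*(v_*-v)+(T_{\pi_*}v-Tv)$, which holds by Eq.~\eqref{eq:star}.
\item Apply the subadditivity of $S_n$ to $v-T'v=b+(Tv-T'v)$.
\item The residual of $v+e$ is $b+e-\gamma P_\pi e\leq b+|e|+M|e|$. So the potential grows by at most $\Gamma_*^n|e|+S_n|e|+S_{n+1}|e|\leq2S_n|e|$.\qedhere
\end{enumerate}
\end{proof}

\section{Proofs of section~\ref{sec:propagation}}

We begin with the greedy step.

\begin{proof}[Proof of Lemma~\ref{lemma:greedy}]
The functions $J_k$ and $\Omega$ differ by an affine function, so they have the same Bregman divergence. With Eq.~\eqref{eq:greedy},
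\[
J_k(\pi)-J_k(\pi_{k+1})=D(\pi\|\pi_{k+1})+\langle\nabla J_k(\pi_{k+1}),\pi-\pi_{k+1}\rangle\geq D(\pi\|\pi_{k+1})-\epsilon'_{k+1}.
\]
Now substitute $J_k(\pi)=D(\pi\|\pi_k)-T_\pi v_k$, and note that $J_k(\pi_{k+1})\geq-T_{k+1}v_k$ because $c_{k+1}\leq D(\pi_{k+1}\|\pi_k)$.
\end{proof}

We then follow the potential along the algorithm. Roman numerals refer to Prop.~\ref{prop:rules}.

\begin{proof}[Proof of Lemma~\ref{lemma:step}]
\emph{The loss.} As $c_k\geq0$, the fixed point $u$ of $T_k$ satisfies $u\leq v_{\pi_k}$. Hence $l_k\leq v_*-u=\Phi_0(T_k,u)\leq\phi_{k,0}$, by (i) with $j=\infty$.

\emph{One iteration.} We have
\begin{align*}
\phi_{k+1,n}
&\leq\Phi_{n+1}(T_{k+1},v_k)+\Gamma_*^n(\epsilon'_{k+1}+\delta_k)&&\text{by (ii) and \eqref{eq:two}}\\
&\leq\Phi_{n+1}(T_k,v_k)+S_n\epsilon'_{k+1}+\Gamma_*^n\delta_k&&\text{by (iii), \eqref{eq:two} and \eqref{eq:tail}}\\
&\leq\Phi_{n+1}(T_k,(T_k)^mv_{k-1})+2S_{n+1}|\epsilon_k|+S_n\epsilon'_{k+1}+\Gamma_*^n\delta_k&&\text{by (iv) and \eqref{eq:eval}}\\
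&\leq\phi_{k,n+1}+2S_{n+1}|\epsilon_k|+S_n\epsilon'_{k+1}+\Gamma_*^n\delta_k&&\text{by (i) with }j=m-1.
\end{align*}

\emph{The first iteration.} Let $g=T_{\pi_*}v_0-T_1v_0$. We claim that
\[
\Phi_{n+1}(T_1,v_0)=\Gamma_*^{n+1}d_0+S_{n+1}b_0\leq2S_{n+1}|w|+S_{n+1}g.
\]
For $w=d_0$, start from $\Phi_{n+1}(T_{\pi_*},v_*)=0$, move $v_*$ to $v_0$ by (iv), and switch to $T_1$ by (iii). For $w=b_0$, Eq.~\eqref{eq:star} gives $(I-\Gamma_*)d_0=g-b_0$, so that
$\Gamma_*^{n+1}d_0=\sum_{j>n}\Gamma_*^j(g-b_0)\leq S_{n+1}g+S_{n+1}|b_0|$.
The claim thus holds in both cases, and (ii) yields
\[
\phi_{1,n}\leq2S_{n+1}|w|+S_{n+1}g+\Gamma_*^ng.
\]
By Eq.~\eqref{eq:two}, $g\leq\epsilon'_1+\delta_0\leq\epsilon'_1+R\un$. Use the first bound in $\Gamma_*^ng$ and the second in $S_{n+1}g$. Merging the two terms in $\epsilon'_1$ by Eq.~\eqref{eq:tail} gives Eq.~\eqref{eq:start}.
\end{proof}

It remains to sum.

\begin{proof}[Proof of Theorem~\ref{th:main}]
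Applying Lemma~\ref{lemma:step} along $\phi_{k,0},\phi_{k-1,1},\dots,\phi_{1,k-1}$ gives
\begin{equation}
\label{eq:loss}
l_k\leq\phi_{k,0}\leq2\sum_{i=1}^{k-1}S_i|\epsilon_{k-i}|+\sum_{i=0}^{k-1}S_i|\epsilon'_{k-i}|+2S_k|w|
+\frac{\gamma^k}{1-\gamma}R\un+\sum_{i=0}^{k-1}\Gamma_*^i\delta_{k-1-i}.
\end{equation}
Sum over $k=1,\dots,K$. By Eq.~\eqref{eq:max}, the first three terms become the first three terms of the theorem. The last one telescopes:
\[
\sum_{k=1}^K\sum_{i=0}^{k-1}\Gamma_*^i\delta_{k-1-i}
=\sum_{i=0}^{K-1}\Gamma_*^i\big(D(\pi_*\|\pi_0)-D(\pi_*\|\pi_{K-i})\big)
\leq\frac{1-\gamma^K}{1-\gamma}R\un.
\]
The total coefficient of $R\un$ is $\frac{\gamma(1-\gamma^K)}{(1-\gamma)^2}+\frac{1-\gamma^K}{1-\gamma}=\frac{1-\gamma^K}{(1-\gamma)^2}$.
\end{proof}

Both corollaries are read off Eq.~\eqref{eq:loss}.

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Replace $T_\pi$, $v_\pi$ and $\pi_*$ by $T_{\pi,\Omega}$, $v_{\pi,\Omega}$ and $\pi_{*,\Omega}$ everywhere, and take $c_k=0$. Eq.~\eqref{eq:star} still holds, hence so does Prop.~\ref{prop:rules}. The assumption on the greedy step gives Eq.~\eqref{eq:two} with $\delta_k=0$. The proof of Lemma~\ref{lemma:step} uses $R$ only as an upper bound on $\delta_0$, so Eq.~\eqref{eq:loss} holds with $\delta_k=0$ and $R=0$.
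\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:last}]
Without errors, rule (i), rule (iii) with Eq.~\eqref{eq:two}, and rule (i) again give
\[
\phi_{k+1,0}\leq\Phi_0(T_{k+1},v_k)\leq\Phi_0(T_k,v_k)\leq\phi_{k,0}.
\]
Hence $0\leq Kl_K\leq K\phi_{K,0}\leq\sum_{k=1}^K\phi_{k,0}$. The proof of Thm.~\ref{th:main} bounds this sum by $2\sum_{k=1}^KS_k|d_0|+\frac{1-\gamma^K}{(1-\gamma)^2}R\un$, and $S_k|d_0|\leq\frac{\gamma^k}{1-\gamma}\|d_0\|_\infty\un$ gives the result.
\end{proof}

\end{document}
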